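# One Contraction Suffices for Homomorphisms Beyond Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A history-based environment can be solved approximately by merging history-action pairs with similar optimal action-values and planning in a surrogate Markov decision process. Majeed and Hutter proved that the surrogate has nearly correct values, and that its optimal policy is nearly optimal in the environment. The known arguments use one recursion for the values and another for the policy. We show that the second claim is an instance of the first, because a policy is a stochastic inverse of the homomorphism that forgets the action. The resulting proof has one contraction, two displayed formulas and no lemmas. It gives half of the original constants, which is best possible.

**Keywords:** homomorphism, stochastic inverse, surrogate MDP, performance loss, reinforcement learning.

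## 1 Introduction

In General Reinforcement Learning (GRL), the response of the environment may depend on everything that has happened so far. There are infinitely many histories, so an agent has to plan in a smaller model. A *homomorphism* supplies one by merging history-action pairs. The merged process need not be a Markov Decision Process (MDP), but averaging over the merged pairs produces a *surrogate* MDP.

The main theorem of Majeed and Hutter [5, Theorem 8] justifies this procedure. Suppose that merged pairs have optimal action-values within $\varepsilon$ of each other, and let $\gamma$ be the discount factor. Then (i) the optimal values of every surrogate are correct up to $2\varepsilon/(1-\gamma)$, and (ii) its optimal policy loses at most $4\varepsilon/(1-\gamma)^2$ in the environment. Their proof reruns the argument of an earlier theorem and calls on four lemmas, one of them quoted from Hutter's Extreme State Aggregation (ESA) [2].

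Bounds of this kind were obtained by Tsitsiklis and Van Roy [8] for state aggregation in finite MDPs; Li and Bertsekas [4] recently extended their value bound. When only states are merged, the action-value version is proved by Hutter [2] for histories, and by Abel et al. [1] and Jiang [3] for MDPs. The proofs in [2] and [3] are the simplest we know, and they adapt to homomorphisms. Each first bounds the value error. It then needs a separate result on the loss of a nearly greedy policy, of the type given by Singh and Yee [7], which has a recursion of its own.

**Contributions.** We remove that second recursion. Since a homomorphism may merge *actions*, it can merge the optimal action with the one the agent actually takes. The agent's value is then the optimal value of a surrogate MDP, and part (i) already bounds it. We also use one chain of inequalities where the earlier proofs make two separate comparisons. The contraction that remains is Hutter's, and the halved constants were already known for state aggregation. The reduction of (ii) to (i) is, to our knowledge, new.

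Section 2 fixes the setting, and Section 3 gives an example that attains the bounds. Section 4 introduces the ingredients, Section 5 states the results, and Section 6 compares the proofs. The complete proof of the main theorem is Appendix A.1.

## 2 Preliminaries

Let $\mathcal A$, $\mathcal O$ and $\mathcal R$ be finite sets of actions, observations and rewards. The set of histories is $\mathcal H:=\bigcup_{t\ge0}(\mathcal A\times\mathcal O\times\mathcal R)^t$.

We work in the setting of [5], enlarged in two ways that add nothing to the proofs. The admissible actions at $h$ may be any nonempty set $\mathcal A(h)\subseteq\mathcal A$, and the abstract state space may be countable. Only admissible pairs $(h,a)$ are considered.

### 2.1 General Reinforcement Learning Framework

An environment $P$ assigns to each pair $(h,a)$ a distribution $P(or\mid ha)$ on $\mathcal O\times\mathcal R$. The value $V^\Pi(h)$ of a history-based policy $\Pi$ is its expected discounted sum of rewards from $h$.

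**Assumption 1 (Discounting and rewards).** The discount factor satisfies $0\le\gamma<1$, and $\mathcal R\subseteq[0,1]$.

All values therefore lie in $[0,1/(1-\gamma)]$. As usual, the optimal values are the unique bounded solution of

$$
Q^*(h,a)=\sum_{o,r}P(or\mid ha)\bigl(r+\gamma V^*(haor)\bigr),\qquad V^*(h)=\max_{a\in\mathcal A(h)}Q^*(h,a). \tag{1}
$$

We write $\Pi^*(h)$ for an action that attains the maximum.

### 2.2 Homomorphism Setup

A *homomorphism* $\psi$ maps the history-action pairs onto $\mathcal S\times\mathcal B$, where $\mathcal S$ is a countable set of abstract states and $\mathcal B$ is a finite set of abstract actions. We call $\psi^{-1}(s,b)$ the *cell* of $(s,b)$.

**Assumption 2 ($\psi(h)=s$).** As in [5], the first component of $\psi(h,a)$ does not depend on $a$. It is denoted by $\psi(h)$.

**Q-uniform homomorphisms.** We call $\psi$ *$\varepsilon$-uniform* if any two values of $Q^*$ on the same cell differ by at most $\varepsilon$. No condition is placed on the transitions.

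## 3 Motivation for Using One Bound Twice

The following example shows how the factor $(1-\gamma)^{-2}$ arises. It is not used in the proofs.

**A four-observation environment.** Let $\delta:=\varepsilon/(1-\gamma)$, so that $\varepsilon+\gamma\delta=\delta$. The actions are $\alpha,\beta$ and the observations are $x,\bar x,y,\bar y$. The dynamics depend only on the last observation, and the empty history counts as $x$. The last column below is checked by substitution into (1).

| Observation | Action | Reward | Next observation | $Q^*$ |
|---|---|---|---|---|
| $x$ | $\alpha$ | $\varepsilon$ | $x$ | $\delta$ |
| $x$ | $\beta$ | $\varepsilon-2\delta$ | $x$ | $-\delta$ |
| $\bar x$ | $\alpha$ | $0$ | $x$ | $\gamma\delta$ |
| $\bar x$ | $\beta$ | $0$ | $y$ | $-\gamma\delta$ |
| $y$ | either | $-\varepsilon$ | $y$ | $-\delta$ |
| $\bar y$ | either | $0$ | $y$ | $-\gamma\delta$ |

For $\delta\le1/4$, adding $1/2$ to every reward restores Assumption 1 and changes no difference of values.

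**Its abstraction.** Merge $x$ with $\bar x$ and $y$ with $\bar y$, keeping the actions apart. This map is $\varepsilon$-uniform. Build the surrogate from histories that end in a barred observation; formally, the stochastic inverse of Section 4.1 is supported on them. All surrogate rewards are then zero, so all surrogate values are zero and always playing $\beta$ is optimal there.

At $x$ the value error is $\delta$. Always playing $\beta$ from $x$ loses

$$
\delta-\frac{\varepsilon-2\delta}{1-\gamma}=\frac{2\delta}{1-\gamma}=\frac{2\varepsilon}{(1-\gamma)^2}.
$$

Thus confusing two *histories* whose action-values differ by $\varepsilon$ costs $\varepsilon/(1-\gamma)$. Confusing two *actions* whose action-values differ by $2\delta$ costs $2\delta/(1-\gamma)$. A homomorphism can express either confusion, so one bound should cover both.

## 4 Key Elements of the Proof

### 4.1 Stochastic Inverses and Surrogate MDPs

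Following [2, 5], a *stochastic inverse* $B$ chooses a probability distribution $B(\cdot\mid sb)$ on each cell. One step of the *surrogate MDP* $p_B$ from $(s,b)$ is generated as follows:

1. Draw $(\tilde h,\tilde a)$ from $B(\cdot\mid sb)$.
2. Draw $(o,r)$ from $P(\cdot\mid\tilde h\tilde a)$, and put $h':=\tilde h\tilde a or$.
3. Pay the reward $r$ and move to $s':=\psi(h')$.

Write $\mathbb E_{sb}$ for the expectation over this experiment. The optimal values of the surrogate are the unique bounded solution of

$$
q^*(s,b)=\mathbb E_{sb}\bigl[r+\gamma v^*(s')\bigr],\qquad v^*(s)=\max_{b\in\mathcal B}q^*(s,b). \tag{2}
$$

We write $\pi^*(s)$ for an abstract action that attains the maximum.

### 4.2 The Uplifted Policy

**Assumption 3 (The uplift is defined).** At each history $h$ there is an action $\breve\Pi(h)$ with $\psi(h,\breve\Pi(h))=(s,\pi^*(s))$, where $s=\psi(h)$.

This is implicit in the statement of [5, Theorem 8], which selects such an action at every history. It cannot be dropped even for the value bound. To see this, take $\gamma=0$, one action and one abstract state. Give reward $0$ at the empty history and reward $1$ elsewhere, and use a different abstract action for each of the two cases. The map is $0$-uniform, yet $v^*=1$ while $V^*=0$ at the empty history.

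### 4.3 Policies as Stochastic Inverses

The *forgetful* homomorphism keeps the history and discards the action:

$$
\psi_\circ(h,a):=(h,\circ),\qquad \mathcal S=\mathcal H,\quad \mathcal B=\{\circ\}.
$$

Its cells are the sets $\{h\}\times\mathcal A(h)$. A distribution on each of these cells is exactly a policy $\Pi$. The corresponding surrogate offers no choice of action and simply runs $\Pi$ in $P$. Its optimal value is therefore $V^\Pi$.

## 5 Main Results

Assumptions 1–3 are in force throughout.

### 5.1 Q-Uniform Homomorphisms

**Theorem 4 ($\psi_{Q^*}$).** *Let $\psi$ be $\varepsilon$-uniform and let $B$ be any stochastic inverse. Whenever $\psi(h,a)=(s,b)$,*

*(i)* $\displaystyle |Q^*(h,a)-q^*(s,b)|\le\frac{\varepsilon}{1-\gamma}$ *and* $\displaystyle |V^*(h)-v^*(s)|\le\frac{\varepsilon}{1-\gamma}$;

*(ii)* $\displaystyle 0\le V^*(h)-V^{\breve\Pi}(h)\le\frac{2\varepsilon}{(1-\gamma)^2}$.

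*Proof.* See Appendix A.1. ∎

Taking $\mathcal A(h)=\mathcal A$ and $\mathcal S$ finite gives [5, Theorem 8] with every upper bound halved. The example of Section 3 attains all three upper bounds, for every $\gamma$.

The other two results of [5] on optimal policies follow from the formulas of the same proof. We record them next; Theorem 4 does not depend on them.

### 5.2 Markov Decision Process Homomorphisms

The exact case is [5, Theorem 6].

**Theorem 5 ($\psi_{\mathrm{MDP}*}$).** *Suppose that the law of $(\psi(haor),r)$ under $P(\cdot\mid ha)$ depends only on $\psi(h,a)$. Then $Q^*(h,a)=q^*(s,b)$ and $V^*(h)=v^*(s)=V^{\breve\Pi}(h)$ whenever $\psi(h,a)=(s,b)$.*

*Proof.* See Appendix A.2. ∎

### 5.3 V-Uniform Homomorphisms

Here $B$ is obtained by conditioning one distribution on history-action pairs. That distribution gives positive mass to every history and every cell, so that the following quantities from [5] are defined:

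$$
\bar Q(s,b):=\mathbb E_{sb}\bigl[Q^*(\tilde h,\tilde a)\bigr],\qquad B^{\pi^*}(a\mid hs):=\frac{B(ha\mid s\,\pi^*(s))}{B(h\mid s)}.
$$

**Theorem 6 ($\psi_{V^*}$).** *Suppose that $V^*$ varies by at most $\varepsilon$ over the histories of each abstract state, and that $\bigl|\sum_aQ^*(h,a)B^{\pi^*}(a\mid hs)-V^*(h)\bigr|\le\varepsilon_B$ whenever $\psi(h)=s$. Then, for $\psi(h)=s$ and every $b$,*

*(i)* $\displaystyle |V^*(h)-v^*(s)|\le\frac{\varepsilon+\varepsilon_B}{1-\gamma}$ *and* $\displaystyle |\bar Q(s,b)-q^*(s,b)|\le\frac{\gamma(\varepsilon+\varepsilon_B)}{1-\gamma}$;

*(ii) if $\varepsilon=\varepsilon_B=0$, some optimal action $a$ at $h$ satisfies $\psi(h,a)=(s,\pi^*(s))$.*

*Proof.* See Appendix A.3. ∎

These bounds are smaller than those of [5, Theorem 10] by a factor of $3/(1-\gamma)$. For state aggregation with a common optimal action, Majeed and Hutter later obtained the same order by a similar direct argument [6, Lemma 7].

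## 6 Discussion, Outlook and Conclusion

**Versus earlier proofs.** The earlier proofs make four estimates, and ours makes two.

| Estimate | Majeed and Hutter [5] | Hutter [2] | Abel et al. [1] | This paper |
|---|---|---|---|---|
| Value error from action-value error | Lemmas 12, 15 | Eqs. (12), (13) | within Claim 1 | chain (3) |
| Recursion for the action-value error | Lemma 14, proof of Theorem 7 | Lemmas 3, 4, proof of Theorem 5 | induction in Claim 1 | identity (4) |
| One-step loss of the uplift | proof of Theorem 8(ii) | proof of Theorem 7(ii) | Claim 2 | already in (3) |
| Recursion for the policy loss | Lemma 16, quoted | Lemma 8 | induction in Claim 3 | not needed |

**Versus ESA.** Identity (4) is the computation behind [2, Lemma 4], and part (i) is a compressed form of Hutter's argument. The structural saving is in part (ii). It relies on merging actions, so it is unavailable to a theorem that merges only states.

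**Versus greedy-policy bounds.** We neither cite nor rederive the recursion of [7] or [2, Lemma 8]. The reduction in Appendix A.1 applies to any policy whose actions are all within $\eta$ of optimal, and gives loss at most $\eta/(1-\gamma)$. That classical bound is thus the special case of Theorem 4(i) in which no histories are merged.

### 6.1 Outlook

**Restricted inverses.** The example of Section 3 uses an adversarial $B$, so better constants require some restriction on the inverse or the environment. Van Roy [9] showed that weights taken from suitable invariant distributions improve the loss bounds for state aggregation. It would be useful to identify the corresponding inverses for histories, which never recur.

### 6.2 Conclusion

Planning in a surrogate and following an imperfect policy both replace a history-action pair by another of similar optimal action-value. One estimate controls both, and applying it twice accounts for the factor $(1-\gamma)^{-2}$.

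## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 4

**(i)** Let $D:=\sup_{h,a}|Q^*(h,a)-q^*(\psi(h,a))|$, which is finite. If $\psi(h)=s$, then $q^*(\psi(h,a))\le v^*(s)$ for every $a$, with equality for $a=\breve\Pi(h)$. Hence

$$
v^*(s)-D\;\le\;Q^*(h,\breve\Pi(h))\;\le\;V^*(h)\;\le\;v^*(s)+D. \tag{3}
$$

On the cell of $(s,b)$, the error $Q^*-q^*(s,b)$ is everywhere within $\varepsilon$ of its $B$-mean. By (1) and (2), that mean is

$$
\mathbb E_{sb}\bigl[Q^*(\tilde h,\tilde a)\bigr]-q^*(s,b)\;=\;\gamma\,\mathbb E_{sb}\bigl[V^*(h')-v^*(s')\bigr], \tag{4}
$$

which has absolute value at most $\gamma D$ by (3). So $D\le\varepsilon+\gamma D$, that is, $D\le\varepsilon/(1-\gamma)$. Together with (3), this proves (i).

**(ii)** Admit only the actions $\Pi^*(h)$ and $\breve\Pi(h)$ at each $h$. The optimal values do not change, because a maximizer in (1) remains. By (3), the forgetful homomorphism $(h,a)\mapsto(h,\circ)$ is now $2D$-uniform, and it satisfies Assumptions 2 and 3 trivially. Take $\breve\Pi$ as its stochastic inverse. The surrogate then just runs $\breve\Pi$, so its optimal value is $V^{\breve\Pi}$. Part (i) gives $|V^*-V^{\breve\Pi}|\le 2D/(1-\gamma)\le2\varepsilon/(1-\gamma)^2$, and $V^{\breve\Pi}\le V^*$ by optimality. ∎

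*Remark.* The same proof covers an uplift that randomizes over actions mapped to maximizers of $q^*(s,\cdot)$. Chain (3) holds for each such action, and in (ii) one admits all of them together with $\Pi^*(h)$.

### A.2 Proof of Theorem 5

Formulas (3) and (4) were derived without using uniformity. Under the hypothesis, the surrogate, and hence $D$, is the same for every $B$. Given a pair with $\psi(h,a)=(s,b)$, choose $B(\cdot\mid sb)$ to be the point mass at that pair. Then (3) and (4) give $|Q^*(h,a)-q^*(s,b)|\le\gamma D$. Thus $D\le\gamma D$, so $D=0$. In particular $\psi$ is $0$-uniform, and Theorem 4 applies. ∎

### A.3 Proof of Theorem 6

**(i)** Let $D_V:=\sup_h|V^*(h)-v^*(\psi(h))|$. By (4), $|\bar Q-q^*|\le\gamma D_V$ everywhere. Fix $h$ with $\psi(h)=s$. Average the second hypothesis over the histories $\tilde h$ of $s$ with weights $B(\tilde h\mid s)$, and then apply the first hypothesis. This gives

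$$
|\bar Q(s,\pi^*(s))-V^*(h)|\le\varepsilon+\varepsilon_B. \tag{5}
$$

Since $q^*(s,\pi^*(s))=v^*(s)$, we obtain $D_V\le\varepsilon+\varepsilon_B+\gamma D_V$. Both bounds follow.

**(ii)** Now $V^*$ equals a constant $c$ on the histories of $s$. On the cell of $(s,\pi^*(s))$ we have $Q^*\le c$, and the mean of $Q^*$ is $c$ by (5). So every pair of positive mass in this cell has an optimal action. If $c>0$, the second hypothesis forces $h$ to occur in such a pair. If $c=0$, every action at $h$ is optimal because $Q^*\ge0$, and we may take $\breve\Pi(h)$. ∎
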